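# The forecast horizon of ensemble superposition for typical families of volume-preserving flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ensemble methods reconstruct a trajectory as a constant-in-time linear combination of $n$ simulated ones, with weights computed from the initial conditions. We determine how long this reconstruction can last when the same weights must serve a smooth $p$-parameter family of volume-preserving flows on a closed manifold of dimension $d\ge2$. The error is a mean square over initial states and parameters. For typical families and all but countably many $\tau$, the least error at time $\tau\log n$ converges as $n\to\infty$. Its limit is the variance of the observable along the strong unstable manifolds with exponents above $1/(\tau\min(p,d))$. Here "typical" means any family after almost every small parameter-dependent change of variables from a fixed finite-dimensional set. Constant weights attain the limit, and time-dependent weights do no better. For such families, the number of members needed to reconstruct the state grows with the horizon at the exponential rate $\min(p,d)\,\lambda$ in the limit of small tolerance, where $\lambda$ is the largest Lyapunov exponent.

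## 1. Introduction

Simulations of geophysical flows are expensive, so there is much to gain from obtaining new trajectories by combining existing ones. Dufée, Hug, Mémin and Tissot [1] proposed to do this by transporting a reproducing kernel along the flow. The kernel matrix of the ensemble then never changes, and weights computed at the initial time are used along the whole trajectory. Their theory assumes an infinite ensemble. With a finite one they observe that the error grows, and they consider two remedies. The first is to choose a better kernel, possibly by learning it as in [2]. The second is to switch off components whose Lyapunov time has passed.

In this study we ask how much such remedies can achieve. The unfiltered reconstruction weights of [1] involve only the initial states and the initial kernel, so they remain the same when the ensemble is rerun with another forcing or coefficient. We keep this feature in a graded form: the kernel may be tuned to a known family of models with $p$ parameters, but one set of weights must serve the whole family.

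Earlier work does not settle this question. For analogue and local forecasts [3], scaling arguments going back to Farmer and Sidorowich [4] suggest a horizon logarithmic in the number of samples. They concern particular local schemes. Convergence results for kernel analogue forecasts [5] hold at a fixed lead time. Lower bounds on Kolmogorov widths for transport and wave problems [6] concern a fixed time interval.

The closest rigorous lower bounds that we know are those of Hauser and Hölz [7], for a single measure-preserving map. They show that a dictionary built from a partition must grow exponentially with the horizon, at a rate given by entropy. For general dictionaries their bound is linear in the horizon. No exponential bound is possible in that generality, because delay observables can be used.

We show that an arbitrarily small model uncertainty typically changes this picture. The lower bound becomes exponential for arbitrary weights, and its rate is $\min(p,d)\lambda$, which can lie above or below the entropy. Each uncertain parameter thus costs one factor $e^{\lambda T}$ at horizon $T$, until the dimension is reached. We also find the whole limiting error curve and attain it with the reconstruction formula of [1]. The flows are smooth and preserve volume, but need not be ergodic or uniformly hyperbolic. The spectral theorem of [1] is not used.

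Several tools are borrowed. We use Pesin theory [8–11], the weak-limit form of Hopf's argument due to Coudène [12], and shadowing by contraction in a sequence space [13]. Averaging an energy integral over perturbations goes back to Kaufman [14], and our notion of a typical family is modelled on prevalence [15].

Sections 2 and 3 introduce the reconstruction and the families of flows. Section 4 states and proves the main theorem, and Section 5 gives examples. The appendices contain the facts quoted from Pesin theory and two technical proofs.

## 2. Superposition with a reproducing kernel

Let $\Omega$ be a closed connected Riemannian manifold of dimension $d\ge2$, isometrically embedded in a Euclidean space, with normalized volume $\nu$. Given distinct members $x_1,\dots,x_n\in\Omega$ and a strictly positive definite kernel $k_0$, the weights of [1] for a new initial state $x$ are
$$
\beta(x)=K^{-1}\big(k_0(x,x_i)\big)_{i\le n},\qquad K=\big(k_0(x_i,x_j)\big)_{i,j\le n}. \tag{1}
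$$
Optimizing the kernel amounts to optimizing the weights freely.

**Lemma 1 (Kernel realization of weights).** *Fix distinct members. Any $\beta_1,\dots,\beta_n\in L^2(\nu)$ can be approximated arbitrarily well in $L^2(\nu)$ by the weights (1) of a smooth strictly positive definite kernel.*

*Proof.* Choose smooth approximations $\tilde\beta_i$ with $\tilde\beta_i(x_j)=\delta_{ij}$. Put $\omega(x)=\prod_i|x-x_i|^2$ and
$$
k_0(x,y)=\sum_i\tilde\beta_i(x)\tilde\beta_i(y)+\omega(x)\omega(y)e^{-|x-y|^2}.
$$
A finitely supported signed measure of zero energy is supported on the members, by the second term. It then vanishes, by the first. Finally $K=I$ and $k_0(x,x_i)=\tilde\beta_i(x)$. ∎

## 3. Families of dynamical systems

Let $\Theta=[0,1]^p$ with $p\ge1$, and set
$$
m=\min(p,d).
$$
A *family* consists of the flows $\Phi^\theta_t$ of divergence-free vector fields $\mathcal M^\theta$ on $\Omega$, jointly smooth in $(x,\theta)$ for $\theta$ in a neighbourhood of $\Theta$. On $N=\Omega\times\Theta$, with the measure $\mu=\nu\otimes d\theta$, we use the flow and Koopman operators
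$$
F_t(x,\theta)=(\Phi_t^\theta x,\theta),\qquad U_tu=u\circ F_t .
$$
Functions are real, and $\|\cdot\|$ is the norm of $L^2(\mu)$. Operators act componentwise on vector-valued functions.

An *observable* is a map $f\in C^1(\Omega,\mathbb R^\ell)$, regarded as a function on $N$. The state itself is the injective observable $f(x)=x$.

**Definition 1 (Forecast errors).** Members $x_i$ and weights $\beta_i$ give the forecast and error
$$
\hat f_t(x,\theta)=\sum_{i=1}^n\beta_i(x)f(\Phi_t^\theta x_i),\qquad \mathcal E_n(t)=\|U_tf-\hat f_t\|^2 .
$$
A function on $N$ has *rank at most $n$* if it equals $\sum_{i\le n}\beta_i(x)Y_i(\theta)$, with square integrable factors and scalar $\beta_i$. We put
$$
\mathcal D_n(t)=\inf\{\|U_tf-H\|^2:\ \operatorname{rank}H\le n\}.
$$

Thus $\mathcal D_n(t)\le\mathcal E_n(t)$ for every ensemble and kernel. The inequality persists if the weights vary with time or the members are post-processed, provided the weights do not depend on $\theta$.

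A family that does not really depend on $\theta$ is easy to forecast (Section 5.2), so a lower bound needs a genericity condition. Given smooth divergence-free fields $V_1,\dots,V_q$, let $G_a$ be the time-one map of $\sum_j a_jV_j$. For $c=(a,B)\in\mathbb R^q\times\mathbb R^{q\times p}$, put
$$
g_{c,\theta}=G_{a+B\theta}.
$$

**Lemma 2 (Moving one point out of four).** *One can choose $V_1,\dots,V_q$ and an open ball $\mathcal C$ about $c=0$ with the following property. Let $X$ be a smooth vector field on $\Omega$, let $x\ne y$ and let $\theta\ne\theta'$. There is a smooth vector field $Z$ on $\mathcal C$ along which*

- *the points $g_{c,\theta}x$, $g_{c,\theta}y$ and $g_{c,\theta'}x$ are constant;*
- *the point $g_{c,\theta'}y$ has velocity $|x-y|\,|\theta-\theta'|\,X(g_{c,\theta'}y)$.*

*Each $C^k$ norm of $Z$ is bounded independently of $x,y,\theta,\theta'$.*

The proof is in Appendix C. We fix such a choice, which depends only on $\Omega$ and $p$.

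**Definition 2 (Typical family).** A property holds *for typical families* if, for every family $\Phi$ and Lebesgue-almost every $c\in\mathcal C$, it holds for the family
$$
\Phi_t^{c,\theta}=g_{c,\theta}^{-1}\circ\Phi_t^\theta\circ g_{c,\theta}.
$$

Such a property holds on a $C^\infty$-dense set of families. The perturbation changes neither the Lyapunov exponents, nor the entropy, nor the Koopman spectrum of any model.

## 4. Koopman operator and the Lyapunov filtration

For $s>0$ and $z,w\in N$, write $z\sim_s w$ if
$$
\limsup_{t\to\infty}\frac1t\log\operatorname{dist}(F_{-t}z,F_{-t}w)<-s .
$$
Equivalent points have the same parameter $\theta$. At almost every point, the class is the strong unstable manifold associated with the exponents above $s$.

**Definition 3 (Lyapunov filtration).** The space $\mathcal S_s$ consists of the $u\in L^2(\mu)$ for which $z\sim_sw$ implies $u(z)=u(w)$ whenever $z,w$ belong to a suitable set of full measure. The orthogonal projection onto it is $\Pi_s$.

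The space $\mathcal S_s$ is a closed sublattice containing the constants. Hence $\Pi_s$ is a conditional expectation, and in particular preserves boundedness. It commutes with $U_t$. The spaces increase with $s$. Since $\sim_s$ is the union of the relations $\sim_{s'}$ over rational $s'>s$,
$$
\mathcal S_s=\bigcap_{s'>s}\mathcal S_{s'} . \tag{2}
$$

The exponents of $F_t$ are those of $\Phi^\theta_t$, together with $p$ zeros. Let $\Sigma$ be the countable set of numbers that are exponents on a set of positive measure. Define the *error profile*
$$
e(\tau)=\|f-\Pi_{1/(m\tau)}f\|^2,\qquad\tau>0 .
$$

**Theorem 1 (Limiting error of superposition).**

(a) *For every family and observable, there is a sequence of $n$-member ensembles and smooth strictly positive definite kernels whose constant weights (1) satisfy*
$$
\limsup_{n\to\infty}\ \sup_{0\le t\le\tau\log n}\mathcal E_n(t)\le e(\tau)
$$
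*simultaneously for all $\tau>0$ with $1/(m\tau)\notin\Sigma$.*

(b) *For typical families, every observable and every $\tau>0$ satisfy*
$$
\liminf_{n\to\infty}\mathcal D_n(\tau\log n)\ge e(\tau).
$$
*Moreover, if $\operatorname{rank}H_n\le n$ and $\|U_{\tau\log n}f-H_n\|^2\to e(\tau)$, then*
$$
\|H_n-U_{\tau\log n}\Pi_{1/(m\tau)}f\|\to0 .
$$

The last assertion gives an exact counterpart of the Lyapunov filter of [1]. An optimal forecast loses the component attached to an exponent $s$ at time $\log n/(ms)$, to leading order. By (a), well-chosen constant weights already perform this filtering.

The proof rests on identifying the spatial scales at which $U_tu$ varies. For $0<r\le1$, partition $\Omega$ and $\Theta$ into cells of diameter at most $r/2$, with measures comparable to $r^d$ and $r^p$ respectively. Voronoi cells of maximal separated sets will do. Let $Q_r$ be the operator of averaging over the product cells. Let $R_r=(1-r^2\Delta)^{-1}$, where $\Delta$ is the Laplacian of $\Omega$ acting on $x$.

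**Theorem 2 (Separation of scales).** *Let $s>0$. For every family:*

(i) *if $u\perp\mathcal S_s$, then $\|R_{e^{-st}}U_tu\|\to0$ as $t\to\infty$;*

(ii) *if $s\notin\Sigma$ and $u\in\mathcal S_s$, then $\|(I-Q_{r_n})U_{t_n}u\|\to0$ whenever $r_n\to0$, $t_n\ge0$ and $\limsup t_n/\log(1/r_n)\le1/s$.*

Theorem 2 is proved in Appendix B.

### 4.1. Proof of the upper bound

**Lemma 3 (Sampling a projection).** *Let $\mathcal V\subset L^2(\nu)$ be finite dimensional, let $P$ be its orthogonal projection acting on $x$, and let $T\ge1$. There are $n$ distinct members and constant weights such that*
$$
\sup_{0\le t\le T}\|\hat f_t-PU_tf\|^2\le C\,\frac{T\dim\mathcal V}{n},
$$
*where $C$ depends only on $f$ and the family.*

*Proof.* Let $\pi(x,y)$ be the kernel of $P$. Draw the $x_i$ independently from $\nu$, and set $\beta_i=\pi(\cdot,x_i)/n$. Then $\rho(t)=\hat f_t-PU_tf$ is an average of $n$ independent centred random elements of $L^2(\mu)$. Since $\iint\pi^2=\dim\mathcal V$,
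$$
\mathbb E\|\rho(t)\|^2\le\|f\|_\infty^2\dim\mathcal V/n .
$$
The same bound holds for $\rho'(t)$, with $f$ replaced by the bounded function $Df\,\mathcal M^\theta$. Now take expectations in
$$
\sup_{t\le T}\|\rho(t)\|^2\le2\int_0^T\big(\|\rho\|^2+\|\rho'\|^2\big)\,dt .
$$
The members are almost surely distinct. ∎

*Proof of Theorem 1(a).* For large $n$, put
$$
r=n^{-1/m}(\log n)^6,\qquad T=(\log n)^2 .
$$
Let $t_j$ be a grid of step $1/\log n$ in $[0,T]$. Let $\mathcal V$ be spanned by the components of $(Q_rU_{t_j}f)(\cdot,\theta)$, for all $j$ and $\theta$.

These functions are constant on the cells of $\Omega$, and depend on $\theta$ only through its cell. Therefore
$$
\dim\mathcal V\le C\min\big(r^{-d},(\log n)^3r^{-p}\big)\le Cn(\log n)^{-3},
$$
and the error in Lemma 3 tends to zero.

Let $s=1/(m\tau)\notin\Sigma$, and let $t_j$ be the grid point nearest to $t$. Since $Q_rU_{t_j}f$ is in the range of $P$,
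$$
\|(I-P)U_tf\|\le\|U_tf-Q_rU_{t_j}f\|
\le\|f-\Pi_sf\|+\|(I-Q_r)U_t\Pi_sf\|+\frac C{\log n}.
$$
As $\log(1/r)\sim(\log n)/m$, Theorem 2(ii) shows that the middle term tends to zero uniformly for $t\le\tau\log n$.

Finally, apply Lemma 1 with accuracy $n^{-2}$ for each weight. This changes the forecast by at most $\|f\|_\infty/n$ in norm, at all times. ∎

### 4.2. Proof of the lower bound

A scalar $A\in L^2(\mu)$ is the kernel of a Hilbert–Schmidt operator from $L^2(\Theta)$ to $L^2(\nu)$. In terms of its singular values $\sigma_1\ge\sigma_2\ge\cdots$, put
$$
\|A\|_{(n)}=\Big(\sum_{i\le n}\sigma_i^2\Big)^{1/2},\qquad
\|A\|_{S_4}=\Big(\sum_i\sigma_i^4\Big)^{1/4}.
$$
The first norm is the supremum of $\langle A,H\rangle$ over $\|H\|\le1$ and $\operatorname{rank}H\le n$. We have
$$
\|A\|_{(n)}\le\min\big(\|A\|,\ n^{1/4}\|A\|_{S_4}\big), \tag{3}
$$
$$
\|A\|_{S_4}^4=\int A(x,\theta)A(y,\theta)A(x,\theta')A(y,\theta')\,d\nu(x)\,d\nu(y)\,d\theta\,d\theta' . \tag{4}
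$$
Let $\Gamma_c$ be the unitary operator $\Gamma_cu(x,\theta)=u(g_{c,\theta}x,\theta)$.

**Lemma 4 (Four-point estimate).** *Let $0<\gamma<m$ and $0\le\chi\in C_c^\infty(\mathcal C)$. For every bounded measurable $u$ on $N$ and $0<r\le1$,*
$$
\int\|\Gamma_c(I-R_r)^mu\|_{S_4}^4\,\chi(c)\,dc\le C_{\gamma,\chi}\,r^\gamma\|u\|_\infty^4 .
$$

*Proof.* Normalize $\|u\|_\infty=1$. Replacing $u$ by $e^{\varepsilon\Delta}u$ and letting $\varepsilon\to0$, we may assume that $u$ is smooth in $x$. Put
$$
w=R_r^mu,\qquad v=(I-R_r)^mu=(-r^2\Delta)^mw .
$$
Since $R_r$ is a Markov operator, $|w|\le1$ and $|v|\le2^m$.

Write $\Delta=\sum_iX_i^2$, where the $X_i$ are the tangential projections of the ambient coordinate fields [16]. Fix $x\ne y$ and $\theta\ne\theta'$, and put $\delta=|x-y|\,|\theta-\theta'|$. Let $Z_i$ be the field that Lemma 2 associates with $X_i$. As functions of $c$,
$$
v(g_{c,\theta'}y,\theta')=(r/\delta)^{2m}\Big(-\sum_iZ_i^2\Big)^m\big[w(g_{c,\theta'}y,\theta')\big].
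$$
The other three factors in (4), for $A=\Gamma_cv$, are annihilated by every $Z_i$. Integration by parts in $c$ therefore moves all derivatives onto $\chi$ and the coefficients of the $Z_i$.

The integral of the fourfold product against $\chi\,dc$ is thus $O((r/\delta)^{2m})$. It is also $O(1)$, and hence $O((r/\delta)^\gamma)$. Finally, $\delta^{-\gamma}$ is integrable in $(x,y,\theta,\theta')$ because $\gamma<d$ and $\gamma<p$. ∎

No regularity in $\theta$ was needed, so the lemma applies to $U_tu$ at any time.

**Proposition 5 (Escape from low rank).** *For every family and almost every $c\in\mathcal C$, the following holds. If $s>0$, $u\perp\mathcal S_s$ and $t_n=\log n/(ms)$, then*
$$
\|\Gamma_cU_{t_n}u\|_{(n)}\to0 .
$$

*Proof.* For each rational $s'>0$, choose a countable dense set of bounded functions in $\mathcal S_{s'}^\perp$. For one such function $\phi$ and an integer $T\ge0$, set
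$$
r=e^{-s'T},\qquad v_T=(I-R_r)^mU_T\phi .
$$
Since $0\le R_r\le I$, Theorem 2(i) gives
$$
\|U_T\phi-v_T\|\le m\|R_rU_T\phi\|\to0 .
$$
For rational $\gamma\in(0,m)$, Lemma 4 with a slightly larger exponent gives
$$
\sum_Te^{\gamma s'T}\int\|\Gamma_cv_T\|_{S_4}^4\,\chi\,dc<\infty .
$$
Exhaust $\mathcal C$ by countably many cutoffs $\chi$. Outside one null set of $c$, we then have $\|\Gamma_cv_T\|_{S_4}^4=O(e^{-\gamma s'T})$ for all these $s',\phi,\gamma$.

Fix such a $c$ and any $s>0$. For $s'>s$, choose $\gamma$ with $\gamma s'>ms$. Put $T_n=\lfloor t_n\rfloor$, so that $n\le e^{ms(T_n+1)}$. By (3),
$$
\|\Gamma_cU_{T_n}\phi\|_{(n)}\le n^{1/4}\|\Gamma_cv_{T_n}\|_{S_4}+\|U_{T_n}\phi-v_{T_n}\|\to0 .
$$
By (2), the functions $\phi$ with $s'>s$ are dense in $\mathcal S_s^\perp$. The seminorms on the left are bounded by $\|\phi\|$, so they tend to zero uniformly on compact subsets of $\mathcal S_s^\perp$. Apply this to $\{U_tu:0\le t\le1\}$. ∎

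*Proof of Theorem 1(b).* The family $\Phi^c$ has Koopman operators $\Gamma_cU_t\Gamma_c^{-1}$. Its filtration is $\Gamma_c\mathcal S_s$, because the conjugacy is bi-Lipschitz. Take $c$ as in Proposition 5, and from now on let $U_t$ and $\Pi_s$ refer to $\Phi^c$.

Put $s=1/(m\tau)$, $t=\tau\log n$ and $u=f-\Pi_sf$. Let $H_n$ be bounded in $L^2(\mu)$, with $\operatorname{rank}H_n\le n$. Proposition 5, applied to each component, gives $\langle H_n,U_tu\rangle\to0$. Consequently
$$
\|U_tf-H_n\|^2=e(\tau)+\|U_t\Pi_sf-H_n\|^2+o(1). \tag{5}
$$
Every sequence with bounded error is bounded in $L^2(\mu)$, so (5) proves both assertions. ∎

### 4.3. Lyapunov exponents and ensemble size

Let $\lambda\ge0$ be the essential supremum over $N$ of the largest Lyapunov exponent. Let $n(T,\varepsilon)$ be the least $n$ for which some ensemble and kernel achieve $\mathcal E_n(t)\le\varepsilon$ on $[0,T]$.

**Corollary 6 (Cost of a forecast horizon).** *For typical families and every injective observable,*
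$$
\lim_{\varepsilon\to0}\liminf_{T\to\infty}\frac{\log n(T,\varepsilon)}T
=\lim_{\varepsilon\to0}\limsup_{T\to\infty}\frac{\log n(T,\varepsilon)}T
=\min(p,d)\,\lambda .
$$

*Proof.* If $s>\lambda$, almost every class of $\sim_s$ is a point, so $\Pi_sf=f$. By Theorem 1(a), $\lceil e^{msT}\rceil$ members suffice for large $T$.

Now let $0<s<\lambda$ with $s\notin\Sigma$. We claim that $\Pi_sf\ne f$. Otherwise, by injectivity, some set $Y$ of full measure meets each class at most once. Take a block $\Lambda$ from Appendix A with positive measure and $d_+\ge1$. By Fubini's theorem, there are two distinct slices $\{\varphi=\text{const}\}$ in which $Y$ has full measure, and in the first of which $\Lambda$ has positive measure. By (P2), some disc meets $Y$ in both slices, a contradiction.

Thus $e(1/(ms))>0$. For smaller $\varepsilon$, Theorem 1(b) shows that no ensemble of at most $\lfloor e^{msT}\rfloor$ members suffices when $T$ is large. ∎

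## 5. Application to ensemble methods

### 5.1. An abrupt loss of skill

Let $\Phi^\theta$ be, for every $\theta$, the geodesic flow of one closed surface of curvature $-1$. Here $d=3$ and $\lambda=1$. For $s<1$ the classes contain the unstable horocycles. The horocycle flow is ergodic [17], so $\mathcal S_s$ consists of the functions of $\theta$ alone. The same holds after conjugation.

For almost every $c$, the least error for the family $\Phi^c$ at time $\tau\log n$ therefore tends to
$$
\begin{cases}0,&\tau<1/\min(p,3),\\[2pt] \displaystyle\int\Big|f-\int f\,d\nu\Big|^2d\nu,&\tau>1/\min(p,3).\end{cases}
$$
Past this time, no kernel is asymptotically better than the climatological mean. The ensemble growth rates for $p=1$, $p=2$ and $p\ge3$ are $1$, $2$ and $3$, while the entropy is $1$.

Now take the product of two such flows, run at speeds $\lambda_1>\lambda_2>0$. The filtration has two steps, reached at times $\log n/(m\lambda_1)$ and $\log n/(m\lambda_2)$. For $p=1$, the growth rate $\lambda_1$ is smaller than the entropy $\lambda_1+\lambda_2$.

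### 5.2. What kernel learning can gain

Suppose that the family does not depend on $\theta$. Apply Lemma 3 to the span of the components of $f\circ\Phi_{j\delta}$, for $0\le j\le T/\delta$. The error is
$$
O\big(\delta^2+T^2/(\delta n)\big),
$$
so $n(T,\varepsilon)=O_\varepsilon(T^2)$. Hence "typical" cannot be removed from Theorem 1(b). When $\lambda>0$, arbitrarily small conjugations change the cost of reconstructing the state from polynomial to exponential.

If $p\ge d$, the proof of Theorem 1(a) works with $\mathcal V$ equal to the space of all cellwise constant functions. The weights of Lemma 3 are then equal on the members in the cell of $x$, and zero on the others. This is an analogue forecast, which uses no knowledge of the model. For typical families with $p\ge d$, kernel learning cannot improve its limiting error at any $\tau$ with $1/(m\tau)\notin\Sigma$.

### 5.3. Localized ensembles

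The ensembles of [1] occupy a small part of phase space. Suppose that the error is weighted by a fixed bounded probability density $\rho_0(x)$, and that every $\Phi^\theta$ is mixing. Then Theorem 1 holds with the same profile $e$.

Indeed, put $u=f-\Pi_sf$, which is bounded. Mixing gives
$$
\int\rho_0\,U_t|u|^2\,d\mu\to\|u\|^2,\qquad\int\rho_0\,U_t(u\cdot\Pi_sf)\,d\mu\to0 .
$$
Since $\rho_0H_n$ still has rank at most $n$, identity (5) holds in the weighted norm.

For the upper bound, sample from $\rho_0\nu$ and project in $L^2(\rho_0\nu)$. As $Q_r\rho_0\to\rho_0$ in $L^1$, and $I-Q_r$ is a contraction for the weight $Q_r\rho_0$,
$$
\int\rho_0|(I-Q_r)U_tu|^2\,d\mu\le\int\rho_0\,U_t|u|^2\,d\mu+o(1).
$$
The right side tends to $\|u\|^2$ if $t\to\infty$, and the left side tends to zero if $t$ stays bounded. The rest of Section 4.1 is unchanged.

## 6. Concluding remarks

For typical volume-preserving families, the superposition formula of [1] is asymptotically optimal among linear reconstructions with shared weights, once its kernel and members are well chosen. In the limit of small tolerance, its horizon for the state is $\log n/(\min(p,d)\lambda)$ to leading order.

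The results give no convergence rate in $n$. The kernels of Theorem 1(a) depend on $n$, and for $p<d$ they are built from knowledge of the family, at a cost that we do not estimate. Weights refitted to each model, as in data assimilation, are outside the lower bound. Dissipative and infinite-dimensional systems, including the quasi-geostrophic model of [1], are not covered.

## Appendix A. Strong unstable manifolds

After multiplying $\mathcal M^\theta$ by a cutoff in $\theta$, we regard $N$ as an invariant subset of the closed manifold $\Omega\times\mathbb T^p$. Functions on $N$ are extended by zero. Put $F=F_1$ and fix $s>0$ with $s\notin\Sigma$.

At almost every $z\in N$, the tangent space splits as $E^-(z)\oplus E^+(z)$, according to the exponents below and above $s$. We use the following standard results; see [8], [9], [10, Chapters 7 and 8] and [11, Chapter III].

**Oseledets estimates.** Let $0<b<s$. For almost every $z$ with no exponent in $[b,s]$, let $P_l^\pm$ be the projections of the splitting at $F^lz$. As $T\to\infty$, uniformly for $0\le l,t\le T$,
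$$
\|DF^{t-l}P_l^-\|\le e^{b(t-l)+o(T)}\ \ (t\ge l),\qquad
\|DF^{t-l}P_l^+\|\le e^{b(t-l)+o(T)}\ \ (t\le l). \tag{A.1}
$$
Moreover,
$$
e^{-bT}\|DF^TP_0^-\|\to0,\qquad e^{bT}\|DF^{-T}P_T^+\|\to0 . \tag{A.2}
$$

**Unstable manifolds and absolute continuity.** For almost every $z$, its class under $\sim_s$ is an immersed manifold tangent at $z$ to $E^+(z)$. It is a point if $E^+(z)=0$.

Outside a set of arbitrarily small measure, $N$ is a finite disjoint union of compact *blocks* $\Lambda$. Each block lies in a smooth bi-Lipschitz chart $(\sigma,\varphi)$ onto a product of open balls in $\mathbb R^{d_-}\times\mathbb R^{d_+}$, where $d_\pm=\dim E^\pm$. For each block there are $\alpha\in(0,1]$ and $C$ such that:

- **(P1)** For $z\in\Lambda$, the space $E^-(z)$ is a graph over the $\sigma$-space with slope at most $\alpha/2$. The class of $z$ contains a $C^1$ disc $W(z)$ through $z$, tangent there to $E^+(z)$. This disc is a graph over the $\varphi$-ball with slope at most $1/2$. Two such discs are equal or disjoint.
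- **(P2)** Consider two $C^1$ graphs over open subsets of the $\sigma$-ball, with slope at most $\alpha$. Where it is defined, the holonomy between them along these discs distorts $d_-$-dimensional Lebesgue measure by a factor between $1/C$ and $C$.

## Appendix B. Proof of Theorem 2 (Separation of scales)

### B.1. Part (i)

This part follows Coudène's argument [12]. By density, take $u$ bounded and Borel. Put $r=e^{-st}$ and $h_t=R_r^2U_tu$. The heat estimate $\|\nabla e^{a\Delta}h\|_\infty\le Ca^{-1/2}\|h\|_\infty$ and the formula
$$
R_r=\int_0^\infty e^{-a}e^{ar^2\Delta}\,da
$$
show that $h_t$ is uniformly bounded and is $Ce^{st}$-Lipschitz in $x$. Hence, if $z\sim_sw$,
$$
h_t(F_{-t}z)-h_t(F_{-t}w)\to0 .
$$
Let $h$ be a weak limit of $U_{-t}h_t$ along a sequence $t\to\infty$. By the Banach–Saks theorem, $h$ is an almost everywhere limit of suitable Cesàro means of a subsequence. Thus $h\in\mathcal S_s$. It follows that
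$$
\|R_rU_tu\|^2=\langle u,U_{-t}h_t\rangle\to0 .\qquad∎
$$

### B.2. Part (ii)

If $t_n$ is bounded, the claim follows from the strong convergence $Q_r\to I$. By passing to subsequences, assume $t_n\to\infty$. Strong convergence of contractions is uniform on compact sets, and $\{U_tu:0\le t\le1\}$ is compact in $\mathcal S_s$. We may therefore take integer times $T$. By density we may also assume $|u|\le1$.

With $r\le e^{-sT+o(T)}$, it suffices to prove
$$
\iint_{z,w\in N,\ \operatorname{dist}(z,w)\le r}|u(F^Tz)-u(F^Tw)|\,d\mu(z)\,d\mu(w)=o(r^{d+p}). \tag{B.1}
$$

Fix $\eta>0$. Since $s\notin\Sigma$, we can choose $b\in(0,s)$ and disjoint blocks $\Lambda_1,\dots,\Lambda_J$ of total measure at least $1-\eta$, whose points have no exponent in $[b,s]$. Put $\varepsilon=(s-b)/4$.

Fix $i,j$. Let $\alpha$ be the slope constant of $\Lambda_i$, and let $(\sigma_i,\varphi_i)$ and $(\sigma_j,\varphi_j)$ be the two charts. Near $\Lambda_i\cap F^{-T}\Lambda_j$, define
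$$
\kappa(z)=\big(\sigma_i(z),\varphi_j(F^Tz)\big)\in\mathbb R^{d_-}\times\mathbb R^{d_+}.
$$
The dimensions $d_\pm$ of the two blocks agree whenever this intersection is nonempty. We shall translate the first component of $\kappa$ while keeping the second fixed.

**Step 1. A linear boundary value problem.** For $z\in\Lambda_i\cap F^{-T}\Lambda_j$, write $z_t=F^tz$. For tangent vectors $\xi_t$ at $z_t$, $0\le t\le T$, put $y_t=\exp_{z_t}\xi_t$ and
$$
\mathcal N(\xi)=\Big(\sigma_i(y_0)-\sigma_i(z_0),\ \big(\xi_t-\exp_{z_t}^{-1}Fy_{t-1}\big)_{1\le t\le T},\ \varphi_j(y_T)-\varphi_j(z_T)\Big).
$$
On source and target we use the maximum norm, with weight $e^{-bt}$ on a component attached to time $t$. The two boundary components are attached to times $0$ and $T$. Let $\mathcal L=D\mathcal N(0)$.

The middle equations of $\mathcal L\xi=(h,\zeta,h')$ read $\xi_t-DF\xi_{t-1}=\zeta_t$. Their general solution is
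$$
\xi_t=\sum_{1\le l\le t}DF^{t-l}P_l^-\zeta_l-\sum_{t<l\le T}DF^{t-l}P_l^+\zeta_l+DF^t\xi^-+e^{bT}DF^{t-T}\xi^+,
$$
with $\xi^-\in E^-(z_0)$ and $\xi^+\in E^+(z_T)$.

The weighted boundary conditions form a block system for $(\xi^-,\xi^+)$. Its diagonal blocks are $d\sigma_i|_{E^-(z_0)}$ and $d\varphi_j|_{E^+(z_T)}$, which are uniformly invertible by (P1). Its off-diagonal blocks tend to zero by (A.2).

By (A.1), we conclude that $\|\mathcal L^{-1}\|\le e^{o(T)}$ for almost every $z\in\Lambda_i$, along the times with $F^Tz\in\Lambda_j$. Also, the time-zero component of $\mathcal L^{-1}(h,0,0)$ tends to the vector of $E^-(z)$ with $\sigma_i$-coordinate $h$.

Let $\mathcal G=\mathcal G_T^{ij}$ be the set of $z\in\Lambda_i\cap F^{-T}\Lambda_j$ for which $\|\mathcal L^{-1}\|\le e^{\varepsilon T}$ and these time-zero components form a plane of slope at most $3\alpha/4$. By dominated convergence,
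$$
\mu\big((\Lambda_i\cap F^{-T}\Lambda_j)\setminus\mathcal G\big)\to0 .
$$
The estimates below are uniform on $\mathcal G$.

**Step 2. Shadowing.** Put $\varrho=e^{-(b+2\varepsilon)T}$. For $\|\xi\|\le\varrho$, the $C^2$ bounds on $F$ and the charts give
$$
\|\mathcal L^{-1}D\mathcal N(\xi)-I\|\le Ce^{(b+\varepsilon)T}\|\xi\|\le Ce^{-\varepsilon T}. \tag{B.2}
$$
Fix a large constant $A$, depending only on the charts. For $|h|<Ar$ and large $T$, the contraction principle gives a unique solution of $\mathcal N(\xi)=(h,0,0)$ in this ball. It is smooth in $h$, and
$$
\|\xi\|\le2e^{\varepsilon T}|h|\le e^{-(b+3\varepsilon)T+o(T)}=o(\varrho). \tag{B.3}
$$
Set $\Xi_hz=y_0$. This is the only point $y$ satisfying
$$
\kappa(y)=\kappa(z)+(h,0),\qquad\operatorname{dist}(F^ty,F^tz)\le\varrho e^{bt}\quad(0\le t\le T). \tag{B.4}
$$
By (B.2) and (B.3), $\|D\mathcal N(\xi)^{-1}-\mathcal L^{-1}\|\to0$ at the solution. Thus
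$$
\mathcal T_z=\{\Xi_hz:|h|<Ar\}
$$
is a graph through $z$ of slope at most $\alpha$, for large $T$.

**Step 3. Distortion of volume.** The map $\Xi_h$ is injective on $\mathcal G$. Indeed, if $\Xi_hz=\Xi_hz'$, then (B.3) shows that $y=z'$ satisfies (B.4) with $h=0$. Hence $z'=z$.

Eliminating $\xi_1,\dots,\xi_T$ from the middle components shows that, at the solution,
$$
|\det D\mathcal N(\xi)|=|\det D(\kappa\circ\exp_z)(\xi_0)| .
$$
The same identity holds at $\xi=0$. By (B.2), the $(T+1)(d+p)$ eigenvalues of $\mathcal L^{-1}D\mathcal N(\xi)$ lie within $Ce^{-\varepsilon T}$ of $1$. The Jacobians of $\kappa$ at $z$ and $\Xi_hz$ are therefore nonzero, and their ratio tends to $1$.

By (B.3) and the uniqueness in (B.4), $\Xi_h$ agrees near each point of $\mathcal G$ with a local diffeomorphism $\kappa^{-1}\circ(\kappa+(h,0))$. It is thus measurable. For large $T$ and every Borel set $S$,
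$$
\mu\{z\in\mathcal G:\Xi_hz\in S\}\le2\mu(S). \tag{B.5}
$$
The points $F^T\Xi_hz$ and $F^Tz$ are within distance $e^{-2\varepsilon T}$. For every continuous $\psi$, (B.5) therefore gives
$$
\int_{\mathcal G}|u(F^T\Xi_hz)-u(F^Tz)|\,d\mu(z)\le3\|u-\psi\|_{L^1}+o(1).
$$
Since $\psi$ is arbitrary,
$$
\sup_{|h|<Ar}\int_{\mathcal G}|u(F^T\Xi_hz)-u(F^Tz)|\,d\mu(z)\to0 . \tag{B.6}
$$

**Step 4. Sliding along unstable discs.** Let $z\in\mathcal G$ and $w\in\Lambda_i$, with $\operatorname{dist}(z,w)\le r$. The product of the slopes of $\mathcal T_z$ and $W(w)$ is at most $1/2$. For $A$ large enough, the contraction principle shows that they meet in exactly one point, say $\Xi_{h(z,w)}z$.

Apply (P2) to $\mathcal T_z$ and the slices $\{\varphi_i=\text{const}\}$, and integrate over the slices within distance $O(r)$ of $z$. The image of $\mu|_{\Lambda_i\cap B(z,r)}$ under $w\mapsto h(z,w)$ is then at most $Cr^{d_+}dh$. Together with (B.5), this shows that the intersection point avoids any given null set for almost every pair $(z,w)$.

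Since $U_Tu\in\mathcal S_s$, we obtain $u(F^Tw)=u(F^T\Xi_{h(z,w)}z)$ for almost every such pair. By (B.6), these pairs contribute to (B.1) at most
$$
Cr^{d_+}\int_{|h|<Ar}\int_{\mathcal G}|u(F^T\Xi_hz)-u(F^Tz)|\,d\mu(z)\,dh=o(r^{d+p}).
$$

Sum over the finitely many $(i,j)$. Distinct blocks are more than $r$ apart for large $T$. In each remaining pair, either $z$ lies outside all the $\mathcal G_T^{ij}$ or $w$ lies outside all the blocks. Those pairs contribute at most $C_0(3\eta+o(1))r^{d+p}$, where $C_0$ depends only on $N$. Letting $\eta\to0$ proves (B.1). ∎

## Appendix C. Proof of Lemma 2 (Moving one point out of four)

We first choose a finite-dimensional space of divergence-free fields such that:

1. $V\mapsto(V(x),\nabla_eV(x))$ is onto $T_x\Omega\times T_x\Omega$ for each unit tangent vector $(x,e)$;
2. $V\mapsto(V(x),V(y))$ is onto $T_x\Omega\times T_y\Omega$ for $x\ne y$.

In a volume-preserving chart, any affine field with trace-free linear part is the germ of a compactly supported divergence-free field. To see this, cut off a primitive of its flux form. Since $d\ge2$, a trace-free matrix can send $e$ to any vector. Each condition can therefore be met at any given $(x,e)$ or $(x,y)$.

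Surjectivity is an open condition. By compactness, finitely many fields give condition 1 everywhere, and this implies condition 2 near the diagonal. Finitely many more give condition 2 elsewhere. Let $V_1,\dots,V_q$ span the resulting space.

For nearby $x,y$, write $y=x+\rho e$ with $|e|=1$ in one of finitely many charts, and put
$$
\Psi(a)=\Big(G_ax,\ \frac{G_ay-G_ax}{\rho}\Big).
$$
This map is smooth in $(a,x,e,\rho)$ up to $\rho=0$. By condition 1 and compactness, $D_a\Psi$ is uniformly surjective for small $a$ and $\rho$. For the other pairs, condition 2 gives the same property for $a\mapsto(G_ax,G_ay)$.

Applying the Moore–Penrose right inverse, we obtain a field $Y(a)$ on a fixed ball $|a|<a_0$ with
$$
D_a(G_ax)\,Y=0,\qquad D_a(G_ay)\,Y=|x-y|\,X(G_ay).
$$
Each of its $C^k$ norms is bounded uniformly in $x\ne y$.

Choose $\mathcal C$ so that $|a+B\theta|<a_0$ for $c\in\mathcal C$ and $\theta\in\Theta$. With $e'=(\theta'-\theta)/|\theta'-\theta|$ and $Y=Y(a+B\theta')$, define
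$$
Z(a,B)=\big(-(e'\cdot\theta)\,Y,\ Y e'^{\top}\big).
$$
Along $Z$, the vector $a+B\theta$ is constant, and $a+B\theta'$ has velocity $|\theta-\theta'|\,Y$. This gives the required properties. ∎

## References

[1] B. Dufée, B. Hug, É. Mémin, G. Tissot, Ensemble forecasts in reproducing kernel Hilbert space family, arXiv:2207.14653.

[2] B. Hamzi, H. Owhadi, Learning dynamical systems from data: a simple cross-validation perspective, part I: parametric kernel flows, Physica D 421 (2021) 132817.

[3] E. N. Lorenz, Atmospheric predictability as revealed by naturally occurring analogues, J. Atmos. Sci. 26 (1969) 636–646.

[4] J. D. Farmer, J. J. Sidorowich, Predicting chaotic time series, Phys. Rev. Lett. 59 (1987) 845–848.

[5] R. Alexander, D. Giannakis, Operator-theoretic framework for forecasting nonlinear time series with kernel analog techniques, Physica D 409 (2020) 132520.

[6] C. Greif, K. Urban, Decay of the Kolmogorov $N$-width for wave problems, Appl. Math. Lett. 96 (2019) 216–222.

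[7] T. Hauser, J. Hölz, Entropy based lower dimension bounds for finite-time prediction of Dynamic Mode Decomposition algorithms, arXiv:2504.20269.

[8] Ya. B. Pesin, Families of invariant manifolds corresponding to nonzero characteristic exponents, Math. USSR Izv. 10 (1976) 1261–1305.

[9] D. Ruelle, Ergodic theory of differentiable dynamical systems, Publ. Math. IHÉS 50 (1979) 27–58.

[10] L. Barreira, Ya. Pesin, Nonuniform Hyperbolicity, Cambridge University Press, 2007.

[11] P.-D. Liu, M. Qian, Smooth Ergodic Theory of Random Dynamical Systems, Lecture Notes in Mathematics 1606, Springer, 1995.

[12] Y. Coudène, On invariant distributions and mixing, Ergodic Theory Dynam. Systems 27 (2007) 109–112.

[13] K. Palmer, Shadowing in Dynamical Systems, Kluwer, 2000.

[14] R. Kaufman, On Hausdorff dimension of projections, Mathematika 15 (1968) 153–155.

[15] B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, Bull. Amer. Math. Soc. 27 (1992) 217–238.

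[16] E. P. Hsu, Stochastic Analysis on Manifolds, American Mathematical Society, 2002.

[17] G. A. Hedlund, Fuchsian groups and mixtures, Ann. of Math. 40 (1939) 370–383.
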